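# Compiling Linear Continuous Change into Discrete Numeric Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Durative actions with discrete effects were recently compiled into discrete PDDL+, leaving continuous change (PDDL 2.1 level 4) open. A time grid fits this case badly: even with constant rates, a plan of $n$ actions can need $2^n$ ticks. We show that, for actions that do not self-overlap, linear continuous change can be removed exactly, with no grid. We give a polynomial-time, sound and complete compilation into sequential numeric planning with conditional effects that increases plan length by only an absolute constant factor. If rates are constant and all conditions and effects are linear, a second compilation yields a plain linear numeric problem, with a factor polynomial in the domain size. Both leave the initial values untouched. Conversely, allowing any one non-constant polynomial vector field on schedule-dependent fluents rules out every such compilation with a linear target. It also rules out polynomial plan length with an arbitrary numeric target, unless $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PosSLP}}$.

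## Introduction

A temporal planner must decide which actions to execute and when. With discrete effects the two decisions separate: the order of the happenings fixes every state, and the times only have to satisfy difference constraints. Continuous change, level 4 of PDDL 2.1 (Fox and Long 2003), ends this separation. The content of a tank depends on how long a pump has run, and the right duration for the first action may be revealed only by the last one.

Exact planners keep the times as real unknowns in a constraint system that grows with the plan (Coles et al. 2012; Cashmore, Magazzeni, and Zehtabi 2020). Other planners discretize time with a quantum $\delta$ (Della Penna et al. 2009), and the discretized model can be translated into numeric planning (Percassi, Scala, and Vallati 2023). Micheli, Scala, and Valentini (2026) compile durative actions without continuous change into the discrete semantics of PDDL+ (Fox and Long 2006). Their compilation preserves the number of actions up to a constant factor and is complete for a $\delta$ that depends on the plan. They leave level 4 as future work.

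Behind this lies a question about expressive power. Can a planner with finitely many actions and a fixed set of fluents do the work of one that chooses real durations, in about as many steps? Assuming that no action overlaps itself, we prove the following.

1. **For linear change it can.** These problems compile into sequential numeric planning with conditional effects. A plan of $n$ actions becomes one of at most $c(n+1)$ actions, for an absolute constant $c$ (Theorem 2). No work is hidden in ticks or events.
2. **Linear problems stay linear.** With constant rates and linear conditions and effects, the target can be a linear numeric problem without conditional effects. Plan length remains linear in $n$, with a factor polynomial in the domain (Theorem 3). Under the same linearity assumptions, this extends to continuous-time PDDL+ and to control parameters.
3. **No other polynomial dynamics can be added.** Allow any fixed non-constant polynomial vector field on fluents that depend on the schedule. Then the second result fails, and the first fails unless $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PosSLP}}$ (Theorem 4).

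The closest earlier result is from real computation. Machines with addition and order can replace real guesses by Boolean ones with polynomial overhead (Koiran 1994). Linear overhead needs a further idea, because merely writing down the $n$ durations can take $\Omega(n^2)$ bits. We compute each delay from the current state by looking ahead in the plan. One look-ahead can span the whole plan, but their total length is linear. The dimension count that proves this is akin to the one for minimal trellises of linear codes (Kschischang and Sorokine 1995). The hardness proof adapts a scaling technique of Miltzow and Schmiermann (2021).

## Background

Expressions are built from rational constants and numeric fluents with $+,-,\times,/$, where $e/0=0$. Formulas are Boolean combinations of Boolean fluents and atoms $e\ge0$ or $e>0$.

**Definition 1.** A **numeric problem** $(F,X,I,A,G)$ has Boolean fluents $F$, numeric fluents $X$, a rational initial state $I$, a finite set of actions $A$ and a goal formula $G$. An action has a precondition and simultaneous effects $f:=\top$, $f:=\bot$, $x:=e$ or $x\mathrel{+}=e$, at most one per fluent. A plan is an applicable action sequence that reaches $G$. The problem is **linear** if all its expressions are affine.

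A *conditional effect* selects the new value of a fluent through mutually exclusive formulas. We say so whenever these are allowed. A numeric problem is a PDDL+ problem without processes and events, so its solvability does not depend on $\delta$.

**Definition 2.** A **temporal problem** $\Pi$ has, in addition, a finite set $A^d$ of durative actions. Each $a\in A^d$ has rational duration bounds $0<l_a\le u_a$, snap actions $a_\vdash$ and $a_\dashv$, an invariant $\gamma_a$, and a rate expression $\rho_{a,x}$ for each $x\in X$.

We also call the instantaneous actions snap actions. Two snap actions *interfere* if one writes a fluent that the other reads, or if both write a fluent and at least one assigns it.

A temporal plan is a finite set of triples $(t,a,d)$ with rational $t\ge0$ and $d$. Here $l_a\le d\le u_a$ if $a$ is durative, and $d=0$ otherwise. The snap actions scheduled at one time form a *happening*. Extending the non-self-overlapping semantics of Gigante et al. (2022), the plan is valid if:

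1. instances of the same durative action occupy disjoint closed intervals;
2. the members of each happening are pairwise non-interfering and applicable in the state reached at that time, to which they are then applied;
3. between happenings, each $x$ follows $\dot x=\sum_a\rho_{a,x}$, summed over the running actions;
4. for each durative instance, $\gamma_a$ holds throughout $(t,t+d)$, where the state at the time of a happening is the one after it;
5. $G$ holds after the last happening, whose time is the *makespan*.

**Definition 3.** Split $X$ into *coefficient fluents* $X^c$ and *linear fluents* $X^\ell$. A *linear form* is an expression $e_0+\sum_{x\in X^\ell}e_x\,x$ in which $e_0$ and all $e_x$ are expressions over $X^c$. A problem has **linear change** if, for a given split:

- coefficient fluents have rate zero, and effects on them are expressions over $X^c$;
- all rates are expressions over $X^c$;
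- effects on linear fluents, and the expressions in atoms, are linear forms.

It is **fully linear** if moreover $X^c=\emptyset$.

This is essentially the setting of COLIN (Coles et al. 2012). Rates can be computed in any way that does not depend on the schedule. A problem without continuous effects has linear change, with $X^\ell=\emptyset$.

**Definition 4.** A *domain* $D$ is a problem without its initial state. A **compilation** maps $D$ in polynomial time to a numeric domain $\bar D$ containing the fluents of $D$, with fixed initial values for the new fluents. It is **sound** if, for every $I$, a valid plan for $(D,I)$ can be read off the execution of any plan for $(\bar D,I)$. It is **complete with length $\beta$** if, for every $I$, a valid plan with $n$ actions for $(D,I)$ implies a plan with at most $\beta(n)$ actions for $(\bar D,I)$.

The bound $\beta$ may depend on $D$ but not on $I$. A bound $c(n+1)$ with an absolute constant $c$ corresponds to preserving plan size linearly in the sense of Nebel (2000).

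**Example.** Take one durative action with duration in $[1,2]$ and a clock $c$ of rate 1 that is reset at its start. Its end requires $c=1+x$, halves $x$ and decrements a counter. Initially $x=1/2$ and the counter is $n\ge2$. The goal is to bring the counter to zero.

Every plan has $n$ actions, with durations $1+2^{-1},\dots,1+2^{-n}$. A grid containing its happenings has $\delta\le2^{-n}$, and the durations have $\Theta(n^2)$ bits in total. Yet each duration has a description of constant size in terms of the current state, namely $1+x$. We will see that in every fully linear domain such descriptions have constant size on average.

## Compile Continuous Change into Numeric Planning

We first isolate the continuous part of a problem in a single action that chooses a number. We then give two ways to remove that action.

### From time to choices

A *choice problem* is a numeric problem whose conditions and effects obey Definition 3. It has a distinguished linear fluent $\tau$, initially 0, and one special action $\mathsf{choose}$. This action is always applicable and sets $\tau$ to any rational $\xi\ge0$ selected by the planner.

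Let $\Pi$ have linear change. The choice problem $\Pi^{ch}$ has the following extra fluents, all initially zero or false:

- linear fluents $\tau$, the current time $T$, and a clock $c_a$ for each $a\in A^d$;
- a coefficient fluent $r_a\in\{0,1\}$ for each $a\in A^d$, recording whether $a$ is running;
- a Boolean $h_b$ for each snap action $b$, recording whether $b$ has occurred at the current time.

Each snap action $b$ keeps its precondition and effects, and sets $h_b$. It also requires $\neg h_b$, and $\neg h_{b'}$ for every $b'$ that interferes with it. These flags play the role of the locks of Micheli, Scala, and Valentini (2026). In addition:

- $a_\vdash$ requires $r_a=0\wedge\neg h_{a_\dashv}$, and sets $r_a:=1$ and $c_a:=0$;
- $a_\dashv$ requires $r_a=1\wedge l_a\le c_a\le u_a$, and sets $r_a:=0$.

The goal is $G\wedge\bigwedge_a r_a=0$.

Time passes through an action $\mathsf{wait}$. Let $v_x=\sum_a r_a\rho_{a,x}$. The action adds $v_x\tau$ to each original linear fluent $x$, adds $\tau$ to $T$ and to the clocks, and clears all $h_b$. Its precondition is
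$$\tau>0\ \wedge\ \bigwedge_{a\in A^d}\Big(r_a=1\rightarrow\gamma_a^\circ\wedge(h_{a_\vdash}\vee\gamma_a)\Big),$$
where $\gamma^\circ$ says that $\gamma$ holds during the open interval about to elapse.

We define $\gamma^\circ$ using the test points of Ferrante and Rackoff (1975). A form $\ell=e_0+\sum e_xx$ has slope $\dot\ell=\sum e_xv_x$. Let $\gamma[t]$ be $\gamma$ with every form $\ell$ replaced by $\ell+\dot\ell t$. Let $Z$ consist of $0$, $\tau$, and $-\ell/\dot\ell$ for each form $\ell$ in $\gamma$. Then
$$\gamma^\circ=\bigwedge_{t,t'\in Z}\Big(0<\tfrac{t+t'}2<\tau\rightarrow\gamma\big[\tfrac{t+t'}2\big]\Big).$$
This formula has polynomial size. Its atoms contain only linear forms, because slopes are expressions over coefficient fluents.

**The fully linear variant.** If $\Pi$ is fully linear, we can avoid coefficient fluents. Make each $r_a$ Boolean. Add a fluent $\tau_a$ and two always applicable actions, $\tau_a:=\tau$ and $\tau_a:=0$. Now $\mathsf{wait}$ also requires $\tau_a=\tau$ for running actions and $\tau_a=0$ for the others, and it adds $\sum_a\rho_{a,x}\tau_a$ to $x$.

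Let $\ell^+$ be the value of $\ell$ after this update. In this variant, $\gamma^\circ$ is obtained by pushing negations inward, absorbing them into the numeric atoms, and replacing

- $\ell\ge0$ by $\ell\ge0\wedge\ell^+\ge0$;
- $\ell>0$ by $\ell\ge0\wedge\ell^+\ge0\wedge\ell+\ell^+>0$.

### Words and pins

Fix a choice problem. To handle strict inequalities, we add a linear fluent $\eta$, initially 0, and an always applicable action $\mathsf{margin}$ with effects $\eta:=\tau$ and $\tau:=0$. No condition or effect reads $\eta$, so on the other fluents this action is a choice of the value 0.

Let $y$ be the vector of linear fluents with one extra coordinate $z=1$, and let $k$ be its dimension. We write linear forms homogeneously, as $e_0z+\sum e_xx$. The values of the Boolean and coefficient fluents make up the *control state*.

A sequence of action names determines all control states, whatever numbers are chosen. Its $i$-th step therefore acts by a matrix $A_i$ that does not depend on those numbers:
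$$y_i=A_iy_{i-1},\qquad\text{or}\qquad y_i=A_iy_{i-1}+\xi_i\mathbf e_\tau\quad\text{for }\mathsf{choose}.\tag{1}$$

Let $\Lambda$ contain $\tau$, $\eta-z$, and the forms $\ell$, $\ell-\eta$, $\ell+\eta$ for every form $\ell$ in an atom. A **pin** is a symbol $[\ell]$ with $\ell\in\Lambda$. It changes nothing and asserts that $\ell=0$ in the current state.

A **word** is a sequence of action names and pins. A *solution* of a word from a given state assigns real numbers to its choices so that all pins hold. Preconditions and the signs of the choices are ignored. A word is a **certificate** if it has exactly one solution from the initial state, and that solution makes its actions a plan.

### The linear compilation

The compilation $\mathcal C_{lin}$ applies to fully linear choice problems, and to fully linear temporal problems through the variant above.

Make $z$ a fluent, initially 1. A vector $y$ with $z>0$ will represent the state $y/z$. Add a second vector $y'$ and a scalar $v$, all initially 0. Keep the goal and every action except $\mathsf{choose}$, written homogeneously, and add $z'=0$ to the preconditions of these actions. Replace $\mathsf{choose}$ by the following $2k+3$ actions.

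| Action | Precondition | Effects |
|---|---|---|
| $\mathsf{double}$ | none | $y':=2y'$, $v:=2v$ |
| $\mathsf{keep}$ | none | $y'\mathrel{+}=y$ |
| $\mathsf{add}^\pm_x$, for each coordinate $x$ of $y$ | none | $v\mathrel{+}=\pm x$ |
| $\mathsf{commit}$ | $z'>0\wedge v\ge0$ | $\tau:=v$; $x:=x'$ for $x\ne\tau$; $y':=0$; $v:=0$ |

Intuitively, the planner uses Horner's rule to build $v=p\cdot y$ and $y'=qy$, for an integer vector $p$ and a positive integer $q$. Committing rescales the whole state by $q$. This has the effect of dividing $v$ by $q$, although no action divides.

### The constant-factor compilation

The compilation $\mathcal C_{gen}$ applies to every choice problem. The planner writes a word, and a deterministic program solves and checks it. A *round* of the program updates all its registers simultaneously, each by a case distinction of polynomial size. A round is thus one application of an action $\mathsf{run}$ with conditional effects. The goal is that the program has accepted.

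**Writing.** Each symbol carries two optional marks, *first* and *long*. Number the resulting symbols $1,\dots,B-1$. A stack $s_1s_2\cdots$ is stored as the number $x=\sum_js_jB^{-j}$. Pushing $s$ is $x:=(x+s)/B$. The top is the symbol $s$ with $s\le Bx<s+1$, and popping is $x:=Bx-s$. The planner pushes the word in reverse order, with one action per symbol. The first $\mathsf{run}$ disables these actions.

**Sweeps.** A *sweep* starts from a known state and reads symbols from left to right. It maintains the control state and a matrix expressing the current $y$ as an affine function of at most $k$ *open unknowns*. It can also *watch* earlier quantities, keeping each as an extra row over the same unknowns.

- An ordinary action updates the control state and applies (1) to the rows of $y$.
- A choice opens a new unknown and puts it in the row of $\tau$.
- A pin whose equation involves an open unknown is solved for the first such unknown. That unknown is substituted in all rows and closed. Other pins are skipped.

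Each symbol takes an absolute constant number of rounds. Indeed, popping, copying a block of registers, applying the matrix of a given action, evaluating a form on all columns, selecting the first free or nonzero column, and substituting are each a simultaneous update with polynomially many cases.

**Phase 1.** The marks *first* cut the word into at most $k$ segments, and each segment has its own *worker*. One sweep reads the whole word from the initial state. At the start of each segment, it gives the worker a copy of the control state and the stack, and begins to watch the current $y$. It also watches the value of every choice marked *long*, of which at most $k$ per segment are allowed. At the end, all watched rows must be constant. Each worker then knows its starting state and its long choices.

**Phase 2.** The workers execute their segments in parallel, on separate registers and with concrete numbers. For a choice that is not marked long, a worker starts a sweep on a copy of its state and stack. It watches that choice until the row becomes constant, and uses the resulting value.

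A worker checks every precondition, and checks that every chosen value is nonnegative. At the end of its segment, it checks that its state equals the stored starting state of the next worker. The last worker checks the goal instead.

The program accepts when all workers in use have succeeded. It rejects if the word does not begin with a mark *first*, a check fails, a capacity is exceeded, or a look-ahead exhausts its stack without finding the value. There are polynomially many registers and cases, so both compilations run in polynomial time.

## Theoretical Properties

We begin with the passage from time to choices.

**Lemma 1.** Every plan for $\Pi^{ch}$ yields a valid plan for $\Pi$ whose makespan is at most the final value of $T$. Conversely, a valid plan with $n$ actions yields a plan for $\Pi^{ch}$ whose final $T$ is its makespan. This plan has length at most $6n$, or $n\cdot\mathrm{poly}(|D|)$ in the fully linear variant.

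*Proof.* The truth of $\gamma[t]$ is constant strictly between consecutive members of $Z$. Within $(0,\tau)$, the formula $\gamma^\circ$ tests each member of $Z$ and a point of each interval between them. So it holds exactly when $\gamma$ holds throughout $(0,\tau)$.

In the fully linear variant, each replaced atom says that the original atom holds throughout $(0,\tau)$. Hence $\gamma^\circ$ implies that $\gamma$ does. The converse holds when every form in $\gamma$ has constant sign on that interval.

Given a plan for $\Pi^{ch}$, stamp each snap action with the current $T$. The flags $h_b$ ensure that actions with the same stamp are distinct and do not interfere. Executing them in sequence is therefore equivalent to executing them as a happening. The fluents $r_a$, $c_a$ and $h_{a_\dashv}$ pair starts with ends, enforce the duration bounds and exclude self-overlap.

Rates are constant during a $\mathsf{wait}$, so its update is exact. Its precondition checks the invariants on the open interval. It also checks them at the left endpoint, for running actions that started earlier. These checks cover all times required by condition 4, so the temporal plan is valid.

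Conversely, list the at most $2n$ snap actions in time order. Insert $\mathsf{choose}$ and $\mathsf{wait}$ for each of the at most $2n$ positive delays. In the fully linear variant, first split each delay at the isolated zeros of the forms in the invariants, of which there is at most one per form. Then set the fluents $\tau_a$ before each $\mathsf{wait}$. ∎

**Theorem 1 (Soundness).** $\mathcal C_{gen}$ is sound for temporal problems with linear change, and $\mathcal C_{lin}$ is sound for fully linear ones.

*Proof.* By Lemma 1, it suffices to recover a plan for the choice problem.

In $\mathcal C_{gen}$, the first worker starts from the initial state. If the program accepts, every worker has performed a legal execution, consecutive executions meet in the same state, and the last one reaches the goal. Their concatenation is a plan.

In $\mathcal C_{lin}$, every reachable state has $z>0$ and $y'=qy$ for some integer $q\ge0$. The new actions preserve this property, and the old ones apply only when $q=0$. Since conditions and effects are homogeneous, the old actions act on $y/z$ as they do in the choice problem. A $\mathsf{commit}$ changes $y/z$ only in the coordinate $\tau$, which becomes $v/z'\ge0$, so it is a legal choice. The remaining actions leave $y$ unchanged. ∎

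Completeness rests on two lemmas. The first replaces the numbers in a plan by pins.

**Lemma 2 (Pinning).** If a choice problem has a plan $\sigma$ of length $N$, it has a certificate of length at most $2N+3$. If $\sigma$ minimizes the final value of a linear fluent $T$ over all plans, the certificate can be chosen to do so too.

*Proof.* We may assume that $\sigma$ does not use $\mathsf{margin}$. Prefix it with $\mathsf{choose}$ and $\mathsf{margin}$, so that $\eta=\xi_1$ from then on. Regard the $m\le N+1$ chosen values as unknowns. By (1), every $y_i$ is a rational affine function of them.

Define a polyhedron $P\subseteq\mathbb R^m$ by $\xi\ge0$, $\eta\le1$, and one constraint for each atom of each precondition along $\sigma$ and of the goal. If the form $\ell$ of that atom is positive, zero or negative in the execution of $\sigma$, the constraint is $\ell\ge\eta$, $\ell=0$ or $\ell\le-\eta$, respectively.

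For a small rational $\eta>0$, the plan $\sigma$ gives a point of $P$. Every rational point of $P$ with $\eta>0$ gives a plan, because all atoms keep their truth values.

Since $\xi\ge0$, the polyhedron contains no line. So $\eta$ attains its maximum, which is positive, at a vertex. This vertex is rational and is the unique solution of $m$ tight constraints. Each of them says that a form in $\Lambda$ vanishes at a certain position. Inserting these $m$ pins gives a certificate.

Now suppose that $\sigma$ minimizes $T$. If $P$ had a point with smaller $T$, it would have a rational one. The midpoint of that point and the point of $\sigma$ would have $\eta>0$ and would be a better plan. Thus the point of $\sigma$ lies on the face of $P$ that minimizes $T$, and we maximize $\eta$ over that face instead. ∎

Fix a certificate $\omega_1\cdots\omega_N$, together with its matrices and the coefficients of its pins. A *homogeneous solution* of a factor $\omega_i\cdots\omega_j$ is a solution that starts from $y_{i-1}=0$, including $z=0$. Two solutions from the same state differ by a homogeneous one.

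For a choice at position $i$, let $J(i)$ be the least $j\ge i$ such that every homogeneous solution of $\omega_i\cdots\omega_j$ has $\xi_i=0$. We call $[i,J(i)]$ the **window** of the choice. The state $y_{i-1}$ and the symbols in the window determine $\xi_i$.

**Lemma 3 (Look-ahead).** In a certificate, every choice has a window, and:

1. the homogeneous solutions of any factor form a space of dimension at most $k$;
2. for each $j$, at most $k$ choices $i$ satisfy $i\le j<J(i)$;
3. each position lies in at most $k+1$ windows.

*Proof.* Let $W_j$ be the space of homogeneous solutions of $\omega_1\cdots\omega_j$. The certificate has a unique solution, so $W_N=\{0\}$. Padding with zeros on the left embeds the homogeneous solutions of $\omega_i\cdots\omega_j$ in $W_j$. Taking $j=N$ shows that $J(i)$ exists.

The linear map that sends an element of $W_j$ to its final vector $y_j$ is injective. Indeed, if $y_j=0$, setting all later choices to zero keeps the vector zero and satisfies all later pins. This gives an element of $W_N$, which must be zero. Hence $\dim W_j\le k$, which proves claim 1.

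If $i\le j<J(i)$, then $W_j$ contains an element whose first nonzero choice is $\xi_i$. Such elements for distinct $i$ are linearly independent, which proves claim 2.

A window containing $j$ either starts at $j$ or satisfies $i\le j-1<J(i)$. This proves claim 3. ∎

**Theorem 2 (Completeness with a constant factor).** There is an absolute constant $c$ such that $\mathcal C_{gen}$ is complete with length $c(n+1)$ for non-self-overlapping temporal problems with linear change. If the given plan has minimum makespan, the compiled plan can be chosen to represent a plan of minimum makespan.

*Proof.* Lemmas 1 and 2 give a certificate of length $N\le12n+3$, and they preserve optimality of the makespan. Cut it into at most $k$ segments of length at most $S=\lceil N/k\rceil$. Mark a choice as long if its window extends beyond its segment. By Lemma 3(2), each segment has at most $k$ long choices. Writing the marked word takes $N$ actions.

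Consider a sweep that starts from the state of the certificate's solution at some position. The equations it reads are consistent, so every skipped pin holds automatically. By induction, its open unknowns bijectively parametrize the solutions of the factor read so far. By Lemma 3(1), there are at most $k$ of them. A watched row is constant exactly when that factor determines its value.

Phase 1 therefore finds the correct starting states and long choices in $O(N)$ rounds. In Phase 2, the look-ahead for any other choice finds the correct value at the end of its window. All checks succeed.

It remains to bound the rounds of one worker. The windows it reads lie inside its segment. By Lemma 3(3), their total length is at most $(k+1)S$, and it is also at most $S^2$. If $N\le k$, then $S=1$. Otherwise $S\le2N/k$, and so $(k+1)S\le4N$. In both cases the worker needs $O(N)$ rounds. The workers run in parallel, and none of the implied constants depends on the domain. ∎

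**Theorem 3 (Completeness with a linear target).** For non-self-overlapping fully linear temporal problems, $\mathcal C_{lin}$ produces a linear numeric problem without conditional effects and is complete with length $(n+1)\cdot\mathrm{poly}(|D|)$. Minimum makespan is preserved as in Theorem 2.

*Proof.* The form of the target is clear from the construction. Lemmas 1 and 2 give a certificate of length $N\le(n+1)\cdot\mathrm{poly}(|D|)$.

Scale each scalar equation of (1), and each pin, to have integer coefficients. Let $H\ge2$ bound the sum of the absolute values of the coefficients in any one equation. Because the problem is fully linear, $H$ can be taken to depend only on $D$, with $\log H$ polynomial in $|D|$.

Consider a choice $i$ whose window has length $L_i$. The equations of the window have the form
$$Mw=M_0\,y_{i-1},$$
where $w$ lists the choices and the vectors $y_i,\dots,y_{J(i)}$. We keep the intermediate vectors as unknowns so that every row retains the bound $H$. The rank $R$ of $M$ is at most $(k+1)L_i$.

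By the definition of a window, $Mw=0$ implies $\xi_i=0$. The unit row vector that selects $\xi_i$ is therefore a combination $\lambda$ of $R$ independent rows of $M$. Choose $R$ columns on which these rows form an invertible matrix $M'$. Then $\lambda M'$ is a nonzero restriction of that unit vector, so $\lambda$ is a row of $(M')^{-1}$.

Put $q=|\det M'|$. A determinant is bounded by the product of the absolute row sums, so $q\le H^R$. By Cramer's rule, $q\lambda$ is an integer vector with entries of absolute value at most $H^{R-1}$. Applying $q\lambda$ to the corresponding rows of $M_0$ gives an integer vector $p$ with
$$\xi_i=\frac{p\cdot y_{i-1}}q,\qquad \max(q,\|p\|_\infty)\le RH^R\le(2H)^{(k+1)L_i}.$$

The compiled plan processes the binary digits of $q$ and of the numbers $|p_x|$ together, starting from the most significant position. For each position it applies $\mathsf{double}$. It then applies $\mathsf{keep}$ if the digit of $q$ is 1, and $\mathsf{add}^\pm_x$, with the sign of $p_x$, for each $x$ whose digit is 1. At the end $y'=qy$ and $v=p\cdot y$. So $\mathsf{commit}$ selects the value $p\cdot(y/z)/q=\xi_i$.

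This takes $O(k^2L_i\log H)$ actions. By Lemma 3(3), $\sum_iL_i\le(k+1)N$. Keeping the other actions and dropping the pins gives a plan of length $O(k^3N\log H)$. ∎

The argument for $\mathcal C_{lin}$ applies to every fully linear choice problem, and so to two other formalisms. The first is numeric planning with *control parameters*, that is, numeric action arguments selected by the planner (Savaş et al. 2016).

The second is PDDL+ in continuous time, for which we use the following semantics. A *run* is a finite sequence of event firings, actions and flows. Any enabled event may fire. Actions and flows can start, and the run can end, only when no event is enabled. A flow has positive rational length. In its interior no event is enabled, and the set of active processes is constant and determines the rates.

**Corollary.** Suppose that all conditions and effects are linear and all process rates are constants. Then numeric problems with control parameters, and continuous-time PDDL+ problems, have sound compilations into linear numeric planning that are complete with length $(n+1)\cdot\mathrm{poly}(|D|)$. Here $n$ counts the steps of the plan or run.

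*Proof.* A control parameter becomes a fluent, loaded by $\mathsf{choose}$ followed by an assignment of $\tau$ or $-\tau$.

For PDDL+, turn events into actions. Require that no event is enabled in the original actions, in the goal and in $\mathsf{wait}$. Use the fully linear $\mathsf{wait}$, with freely switchable flags $r_p$ for the processes. In place of the invariants, require $(\neg\mathit{pre}_e)^\circ$ for every event $e$, and either $(\mathit{pre}_p)^\circ$ or $(\neg\mathit{pre}_p)^\circ$ according to $r_p$.

Every $\mathsf{wait}$ is then a flow. Every flow splits into polynomially many waits, as in Lemma 1. In both cases we obtain a fully linear choice problem, to which we apply $\mathcal C_{lin}$. ∎

## Limits of Compilation

Let $f$ be a polynomial vector field with rational coefficients. An **$f$-problem** is a temporal problem that is fully linear, except that one durative action has rates $\dot w=f(w)$ on a tuple $w$ of fluents. If $f$ is constant, Theorems 2 and 3 apply. We now treat every other $f$.

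The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. PosSLP asks whether an integer given by an arithmetic circuit is positive. With this oracle, polynomially many exact rational operations and comparisons can be simulated in polynomial time (Allender et al. 2009).

**Theorem 4.** Let $f$ be non-constant.

1. Some $f$-domain has no sound compilation into linear numeric planning that is complete with any length bound, even if conditional effects are allowed.
2. Suppose that $f$-problems have a sound compilation into numeric planning, with arbitrary expressions and conditional effects, that is complete with length $\mathrm{poly}(n,|D|)$. Then $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PosSLP}}$.

We use two known results.

- **Fact 1** (Abrahamsen, Adamaszek, and Miltzow 2022). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.
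- **Fact 2** (a special case of the bound of Jeronimo, Perrucci, and Tsigaridas 2013). There is a polynomial $Q$ with the following property. If an integer polynomial of degree at most 4 and encoding length $L$ is positive on the box $[1/2,2]^m$ of its variables, its minimum there is at least $2^{-2^{Q(L)}}$.

*Proof.* We first extract an approximate squaring function from $f$.

**A curved function.** Let $\varphi_t$ be the flow of $f$ and $Df$ its Jacobian. Choose a rational point $p$ with $Df(p)\ne0$. Then choose a rational vector $q$ and a coordinate $j$ such that
$$\kappa=\big[Df(p)\,(q+f(p)/2)\big]_j\ne0 .$$
Taylor expansion gives
$$\varphi_s(p+sq)=p+s\,(q+f(p))+s^2\,Df(p)\,(q+f(p)/2)+O(s^3).$$
Hence
$$g(s)=\frac{\varphi_s(p+sq)_j-p_j-s\,(q_j+f_j(p))}{\kappa}$$
is analytic near 0, and $g(s)=s^2+O(s^3)$.

Fix a small rational $s_0>0$ and an integer $C\ge1$ such that $\varphi_t(p+sq)$ is analytic on a neighborhood of $[0,s_0]^2$ and, for $s\in[0,s_0]$,
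$$|g(s)-s^2|\le Cs^3,\qquad s\le g'(s)\le3s,\qquad s^2/2\le g(s)\le3s^2/2.\tag{2}$$

**Sampling $g$.** Use one durative action of duration $s_0$, with rates $\dot w=f(w)$ and $\dot c=1$. Its start sets $w:=p$ and $c:=0$. During its $i$-th execution, two instantaneous actions occur.

- The first sets $s_i:=c$ and $w:=p+cq$.
- The second requires $c=2s_i$ and sets $g_i:=(w_j-p_j-s_i(q_j+f_j(p)))/\kappa$.

Boolean fluents enforce this order, at strictly increasing times, and enforce exactly $r$ executions. A plan thus has $3r$ actions. It produces $r$ *samples* $(s_i,g(s_i))$, where the $s_i$ are arbitrary rationals in $(0,s_0/2)$. The goal can impose any linear conditions on the samples.

**Part 1.** Take one sample, two fluents $\alpha_1,\alpha_2$ that never change, and the goal $s_1=\alpha_1\wedge g_1<\alpha_2$. The problem is solvable exactly when $0<\alpha_1<s_0/2$ and $\alpha_2>g(\alpha_1)$, and then it has a plan of three actions.

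Suppose that a compilation with length bound $\beta$ exists. Solvability is then equivalent to the existence of a compiled plan of length at most $\beta(3)$. There are finitely many such action sequences and finitely many cases for their effects. So solvability is a Boolean combination of finitely many linear inequalities in $(\alpha_1,\alpha_2)$, and it is locally constant outside a finite union of lines.

Every point of the graph of $g$ over $(0,s_0/2)$ is a limit of both solvable and unsolvable rational pairs. The graph therefore lies in those lines. By analyticity $g$ is affine, which contradicts $g''(0)=2$.

**Part 2.** Take a system as in Fact 1. The goal imposes the following linear conditions on samples.

- *Scale.* Samples $\lambda_0,\dots,\lambda_K$ satisfy $\lambda_0\le1/4$ and $\lambda_{i+1}\le g(\lambda_i)/2$. Put $\lambda=\lambda_K$. By (2), $0<\lambda\le4^{-2^K}$.
- *Tolerance.* A sample $\nu$ satisfies $g(\lambda)\le\nu\le2g(\lambda)$, and another sample equals $\lambda+\nu$. Put $\Delta=g(\lambda+\nu)-g(\lambda)$. We have $\lambda^2/2\le\nu\le3\lambda^2\le\lambda$, so the mean value theorem gives $\lambda^3/2\le\Delta\le18\lambda^3$.
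- *Linear equations.* Each variable $x$ has a sample $a_x\in[\lambda/2,2\lambda]$. The equation $x=1$ becomes $a_x=\lambda$, and $x+y=z$ becomes $a_x+a_y=a_z$.
- *Products.* Each equation $xy=1$ has a sample equal to $a_x+a_y$, and becomes
$$\big|g(a_x+a_y)-g(a_x)-g(a_y)-2g(\lambda)\big|\le200\,C\Delta.\tag{3}$$

Write $\bar x=a_x/\lambda$. By (2), the expression inside the absolute value differs from $2\lambda^2(\bar x\bar y-1)$ by at most $(64+8+8+2)C\lambda^3=82C\lambda^3$. The right side of (3) lies between $100C\lambda^3$ and $3600C\lambda^3$.

Suppose that the system has a solution. Choose rational $\lambda_i$ and $\nu$ as required, with $\lambda_0<s_0/8$. The linear equations and the box define a rational polytope that contains the solution, and rational points are dense in it. Pick one with $|\bar x\bar y-1|\le\lambda$ for every product equation. Then (3) holds, since $2+82C\le100C$. All samples are rationals in $(0,s_0/2)$, so a plan exists.

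Conversely, a plan gives a point of the box that satisfies the linear equations, and has $|\bar x\bar y-1|\le2000C\lambda$ for every product equation. The sum of the squared residuals of all equations is an integer polynomial of degree at most 4. For a suitable polynomially large $K$, its value at this point is below the bound of Fact 2. It therefore has a zero in the box, and the system has a solution.

We have reduced an $\exists\mathbb R$-complete problem to $f$-problems whose plans all have polynomial length. The assumed compilation would let us guess a compiled plan of polynomial length and check it with a PosSLP oracle. ∎

What matters in Theorem 4 is that the argument of $f$ can depend on the schedule. The law $\dot x=v$ is covered by Theorem 2 when $v$ is a coefficient fluent. It falls under Theorem 4 when $v$ can be set from a clock.

The proof of Part 2 also applies to a discrete PDDL+ target, provided that $\delta$ has polynomial bit size and that length counts ticks and event firings as well as actions. It does not exclude a nonlinear extension of the compilation of Micheli, Scala, and Valentini (2026) in which only actions are counted.

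## Conclusion

Without self-overlap, linear continuous change adds no expressive power to sequential numeric planning with conditional effects, in the sense of polynomial compilations that preserve plan length linearly. Fully linear problems also compile into linear numeric planning, at the cost of a factor that depends only on the domain. Neither compilation needs a time quantum, and both rest on the fact that the look-ahead windows of a plan overlap only boundedly. Among polynomial vector fields on schedule-dependent fluents, constant rates are the exact limit. This is unconditional for linear targets, and holds for arbitrary numeric targets unless $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PosSLP}}$.

The constant-factor compilation is an expressiveness result and is not designed for heuristic search. The linear compilation keeps the original actions and is simple to implement, but we have not evaluated it. It remains open whether one compilation can have both a linear target and an absolute constant factor, and whether linear length is possible for continuous change with unbounded self-overlap.
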